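# Stability of the Derivative-Free Observed Information Matrix with Application to Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doucet, Jacob and Rubenthaler estimate the observed information matrix from the amount by which the likelihood shrinks the covariance of an artificial normal prior. We ask how fast this estimator can vary with the parameter, in relative terms, when the prior scale is fixed. We answer this for log-concave likelihoods, in any dimension and without smoothness assumptions. If the estimator assigns information $h$ to a direction, in units of the prior precision, then the gradient of $h$ has norm at most $(1+o(1))\,h\sqrt{2\log(1/h)}$ as $h\to0$. The probit likelihood is the worst case up to a factor $1+O(1/\log(1/h))$, and it is exactly the worst case for displacements along the direction itself. As a consequence, a Newton method driven by the derivative-free estimators maximizes the smoothed log-likelihood to accuracy $\varepsilon$ in a number of iterations that is polylogarithmic in $1/\varepsilon$ and does not involve the dimension or a condition number. Gradient methods need a number polynomial in $1/\varepsilon$.

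## 1 Introduction

Let $\mathcal L$ be the likelihood of a model with parameter $\theta\in\mathbb R^d$, and let $\ell=\log\mathcal L$. In many latent variable models $\mathcal L(\theta)$ can be estimated by simulation, but the derivatives of $\ell$ are out of reach. Ionides et al. [12, 13] recover the score from the displacement of the mean when an artificial prior is updated by $\mathcal L$. Doucet, Jacob and Rubenthaler [10] derived this from Stein's lemma for a normal prior with covariance $\tau^2\Sigma$, and obtained an estimator of the observed information matrix from the posterior covariance. For smooth $\ell$, both of these *shift estimators* have an error of order $\tau^2$. In practice $\tau$ cannot be very small, because the Monte Carlo variance of the second one grows like $\tau^{-4}$.

An information matrix is seldom used only at the point where it was computed. Newton steps, Wald regions and Markov chain Monte Carlo proposals treat it as valid over a neighborhood, and they invert it. What matters is therefore its *relative* variation, especially in weakly identified directions. How large can this variation be at a fixed $\tau$? For a general likelihood the estimator can change sign, so no relative bound exists. We consider log-concave likelihoods, which may be non-differentiable and may vanish outside a convex set.

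The derivative of the information estimator is a third posterior moment. The usual estimates, such as that of Bubeck and Eldan [6], bound third moments by the variance. Here the information is the *deficit* of the variance from its prior value, and these bounds do not vanish with it. Courtade and Fathi [8] show that a small deficit forces an approximate normal factor, with an error of the order of its square root. A relative bound needs an error nearly linear in the deficit. The same deficit appears as the convex influence of De, Nadimpalli and Servedio [9]. Weak Harnack inequalities for Hessian eigenvalues are known for elliptic equations in a fixed dimension [22].

The closest result we know is due to Jambulapati, Sidford and Tian [14]. They prove a bound of the form of Corollary 2 below for the normal convolution of a convex Lipschitz function. In statistical terms they average $\ell$, so their Hessian is an average of positive semidefinite matrices, and a change of measure applies to it. The shift estimators average $\mathcal L$, which is the quantity that can be estimated without bias. The resulting information is a difference: the posterior mean of $-\nabla^2\ell$ minus the posterior covariance of $\nabla\ell$. The two terms can nearly cancel, and for hard constraints neither is defined. We know of no earlier relative bound for this difference.

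The paper makes three contributions. Section 2 determines the worst-case rate of variation, and contains the main result, Theorem 2. Section 3 deduces a global convergence rate for Newton's method. Section 4 treats the versions of the estimators that [10] designed for latent variable models. Proofs are collected in the appendix.

## 2 Variation of the derivative-free observed information

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semidefinite order and $\partial_v$ for the derivative in direction $v$. The letters $u,v,w$ denote unit vectors. The standard normal density on $\mathbb R^d$ is $\phi_d$. In one dimension we write $\phi$ for this density and $\Phi$ for its distribution function. Set
$$\lambda=\phi/\Phi,\qquad \Lambda=-\lambda'=-(\log\Phi)''=\lambda(x)\,(x+\lambda(x)).$$
Sampford [20] showed that $\Lambda'<0$, so $\Lambda$ is a decreasing bijection from $\mathbb R$ onto $(0,1)$. Define $\Psi(0)=0$ and
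$$\Psi(h)=-\Lambda'(x)=h\,(x+2\lambda(x))-\lambda(x),\qquad\text{where } h=\Lambda(x).\tag{1}$$
As $h\to0$ we have $h\sim x\phi(x)$, and hence $x\sim\sqrt{2\log(1/h)}$.

### 2.2 The shift estimators at a fixed scale

The following assumptions are in force throughout Section 2.

- **A1.** The artificial prior is $\Theta\sim\mathcal N(\theta,\tau^2\Sigma)$, with $\tau>0$ and $\Sigma$ positive definite. Posterior expectations and covariances are denoted by $\check{\mathbb E}$ and $\check{\mathbb V}$.
- **A2.** The likelihood $\mathcal L:\mathbb R^d\to[0,\infty)$ is log-concave, and is positive on some open set.

The shift estimators of [10] are
$$S^{(1)}_\tau(\theta)=\tau^{-2}\Sigma^{-1}\,\check{\mathbb E}[\Theta-\theta],\qquad S^{(2)}_\tau(\theta)=\tau^{-4}\Sigma^{-1}\big(\check{\mathbb V}[\Theta]-\tau^2\Sigma\big)\Sigma^{-1}.$$
A linear change of parameter preserves **A2**, so we take $\tau^2\Sigma=I$ from now on. Distances are then measured in prior standard deviations, and information in units of the prior precision. Put
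$$\ell_\tau(\theta)=\log\int\mathcal L(z)\,\phi_d(z-\theta)\,dz,\qquad S=S^{(1)}_\tau,\qquad H=-S^{(2)}_\tau,\qquad h_u=u^THu .$$
Thus $h_u(\theta)$ is the information that the estimator assigns to the direction $u$. The next lemma records standard facts.

**Lemma 1.** *The function $\ell_\tau$ is smooth and concave, with $\nabla\ell_\tau=S$ and $-\nabla^2\ell_\tau=H$. With $X=\Theta-\check{\mathbb E}[\Theta]$,*
$$h_u=1-\check{\mathbb E}[(u^TX)^2]\in[0,1),\qquad \partial_vh_u=-\check{\mathbb E}[(u^TX)^2\,v^TX].\tag{2}$$

**Example 1.** Let $\mathcal L$ be the indicator of the half-space $\{w^T\theta\ge0\}$. Then $\ell_\tau(\theta)=\log\Phi(w^T\theta)$ is the probit log-likelihood, $h_w=\Lambda(w^T\theta)$, and $|\nabla h_w|=\Psi(h_w)$. The ratio $\Psi(h)/h$ is unbounded as $h\to0$. So no inequality $|\nabla h_u|\le Ch_u$ can hold, and $\ell_\tau$ need not be quasi-self-concordant in the sense of Bach [1].

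### 2.3 Displacements along the direction of interest

When the parameter moves along $u$ itself, Example 1 is exactly extremal.

**Theorem 1.** *For all $\theta$ and $u$, $\;|\partial_uh_u(\theta)|\le\Psi(h_u(\theta))$.*

The proof, in Section A.2, uses the classical method of counting sign changes [17]. Integrating the inequality shows what one evaluation of the shift estimators reveals about the whole of $\ell_\tau$.

**Corollary 1.** *Let $R_x(s)=\log\Phi(x+s)-\log\Phi(x)-s\lambda(x)$.*

*(i) If $h_u(\theta)=\Lambda(x)$, then for all $s\ge0$,*
$$R_x(-s)\le \ell_\tau(\theta+su)-\ell_\tau(\theta)-s\,u^TS(\theta)\le R_x(s).$$

*(ii) Suppose that $H(\theta)\succeq\Lambda(x)I$ and $|S(\theta)|<\lambda(x)$. Then $\ell_\tau$ attains its maximum. Every maximizer is within distance $s_0$ of $\theta$, where $\lambda(x)-\lambda(x+s_0)=|S(\theta)|$.*

Half-spaces attain both bounds in (i). The threshold in (ii) cannot be improved: in Example 1 with $d=1$ we have $|S|=\lambda(x)$, and there is no maximizer.

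**Remark 1.** A symmetric trilinear form attains its norm on the diagonal [3]. Theorem 1 therefore gives $\|H(\theta)-H(\theta')\|\le(\max\Psi)\,|\theta-\theta'|$. The constant, numerically $0.296$, is optimal in every dimension. This is an absolute bound, and it says little about a direction in which $h_u$ is small.

### 2.4 Arbitrary displacements

Comparing the matrices $H(\theta)$ and $H(\theta')$ requires control of $h_u$ when the parameter moves in a direction unrelated to $u$. This is the content of the main theorem.

**Theorem 2.** *For all $\theta$, $v$ and $c\ge1$,*
$$\pm\,\partial_vH(\theta)\;\preceq\;\Big(c+\frac1c\Big)H(\theta)+5\phi(c)\,I.\tag{3}$$
*In particular, if $h_u(\theta)=\Lambda(x)$ with $x\ge1$, then*
$$|\nabla h_u(\theta)|\le\Big(x+\frac6x\Big)h_u(\theta),\qquad\text{while}\qquad \Psi(h_u(\theta))\ge\Big(x-\frac1x\Big)h_u(\theta).\tag{4}$$

The proof is in Section A.3, and rests on the following idea. By (2), $\partial_vh_u$ is the integral of $v^TX$ against the signed measure with posterior density $1-(u^TX)^2$. This measure has total mass $h_u$. If it were positive, truncating $v^TX$ at level $c$ would give the result, as in the gradient bounds for bounded functions under the heat flow [2]. It is not positive. However, Prékopa's theorem shows that a corrected version of it is nearly positive on log-concave test functions. The ramp $(c-v^TX)_+$ that performs the truncation is such a function.

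We call a concave function $F$ of class $C^3$ *stable* if $H=-\nabla^2F$ satisfies (3) for all $\theta$, $v$ and $c\ge1$. Integrating (3) gives a Harnack inequality.

**Corollary 2.** *Let $F$ be stable, let $0<\eta\le1/2$, and set $M_\eta=1+\sqrt{2\log(1/\eta)}$. Then for all $\theta,\theta'$,*
$$H(\theta')+\eta I\;\preceq\;\exp\big(M_\eta|\theta-\theta'|\big)\,\big(H(\theta)+\eta I\big).\tag{5}$$

Information of size at least $\eta$ is thus reliable up to a constant factor within $1/M_\eta$ prior standard deviations. This holds simultaneously in all directions, whatever the dimension.

We can now describe the worst case over the whole range of $h$. Let $\mathcal G(h)$ be the supremum of $|\nabla h_u(\theta)|$ over all $d$, $\mathcal L$, $\theta$ and $u$ such that $h_u(\theta)=h$.

**Corollary 3.** *As $h\to0$,*
$$\mathcal G(h)=\Big(1+O\Big(\frac1{\log(1/h)}\Big)\Big)\Psi(h)\sim h\sqrt{2\log(1/h)}.$$
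*On all of $(0,1)$, the ratio of $\mathcal G(h)$ to $h(1-h)\sqrt{1+\log(1/h)}$ lies between two positive universal constants.*

Since $\Psi(h)\le2(1-h)^{3/2}$ by [6], the probit likelihood is not extremal as $h\to1$. Theorem 1 therefore does not extend verbatim to arbitrary displacements.

**Example 2.** Some exact likelihoods already have the form $\ell_\tau$. Suppose that a latent vector with law $\mathcal N(Ab,\Omega)$ is only observed to lie in a convex set with non-empty interior. This covers multinomial and multivariate probit models, and interval censoring. The log-likelihood of $b$ is $\ell_\tau(\Omega^{-1/2}Ab)$, with $\mathcal L$ the indicator of a convex set. By (5), the exact observed information $\mathcal I(b)$ satisfies
$$\mathcal I(b')+\eta A^T\Omega^{-1}A\preceq\exp\big(M_\eta|\Omega^{-1/2}A(b-b')|\big)\big(\mathcal I(b)+\eta A^T\Omega^{-1}A\big).$$
The constant does not depend on the dimension of the latent vector or on the convex set.

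## 3 Newton's method with shift estimators

### 3.1 The smoothed objective

At a fixed scale, an algorithm based on the shift estimators maximizes $\ell_\tau$ and not $\ell$. The next lemma bounds the loss. It is a variant of a familiar estimate from simulated annealing [15].

**Lemma 2.** *Under **A1**–**A2**, any maximizer $\theta_\tau$ of $\ell_\tau$ satisfies $\sup\ell-\ell(\theta_\tau)\le\operatorname{tr}H(\theta_\tau)\le d$.*

### 3.2 Global convergence

We use the trust-region Newton method of [7, 16], and adapt its analysis to the additive term in (5). See also [21] on approximate Hessians.

Let $F$ be stable, for instance $F=\ell_\tau$. Let $\mathcal C$ be a compact convex set of diameter at most $D$, where $D\ge1$. Fix $\varepsilon\in(0,1/2]$, and put $\eta=\varepsilon/D$. At $\theta_n\in\mathcal C$, suppose that we have a vector $\widehat S_n$ and a symmetric matrix $\widehat H_n$ with
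$$|\widehat S_n-\nabla F(\theta_n)|\le\eta/20,\qquad\|\widehat H_n-H(\theta_n)\|\le\eta.\tag{6}$$
These may be Monte Carlo shift estimators. Set $\theta_{n+1}=\theta_n+\Delta_n$, where $\Delta_n$ maximizes
$$Q_n(\Delta)=\widehat S_n^T\Delta-\frac{\mathrm e}{2}\,\Delta^T(\widehat H_n+2\eta I)\Delta\qquad\text{subject to}\quad|\Delta|\le1/M_\eta,\quad\theta_n+\Delta\in\mathcal C.$$

**Theorem 3.** *Let $G_n=\max_{\mathcal C}F-F(\theta_n)$. If (6) holds at each of the first $n$ iterations, then*
$$G_n\le\exp\Big(-\frac{n}{\mathrm e^2M_\eta D}\Big)\,G_0+\varepsilon .$$

Accuracy $2\varepsilon$ is therefore reached after $O\big(D\sqrt{\log(D/\varepsilon)}\,\log(2+G_0/\varepsilon)\big)$ iterations. The implied constant is universal. No line search is needed, and the step radius is known in advance.

### 3.3 Comparison with gradient methods

The likelihood $\mathcal L(\theta)=\exp(b^T\theta-\theta^TP\theta/2)$, with $P\succeq0$, gives $H=P(I+P)^{-1}$. So every concave quadratic with $0\preceq H\preceq I/2$ arises as $\ell_\tau$, up to an additive constant.

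Consider methods whose iterates stay in $\theta_0$ plus the span of the previous values of $S$. These include the iteration that replaces $\theta$ by the posterior mean, and its accelerated versions. By [18, Theorem 2.1.7], for $1\le n\le(d-1)/2$ there is such a quadratic on which every one of these methods has error at least $3R^2/(64(n+1)^2)$ after $n$ steps. Here $R$ is the initial distance to the maximizer.

In high dimension these methods thus need order $R/\sqrt\varepsilon$ iterations. By Theorem 3, the information estimator of [10] makes the dependence on $1/\varepsilon$ polylogarithmic, uniformly over all log-concave likelihoods.

## 4 Latent variable models

For a sample of size $T$, [10] proposes to perturb the parameter independently for each observation. This gives estimators $\bar S^{(1)}_\tau$ and $\bar S^{(2)}_\tau$. Inequality (3) is affine in $H$, so stability is preserved by averaging. It is also preserved by composition with a linear map $A$ satisfying $A^TA=I$. These two observations extend our results to those estimators.

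### 4.1 Independent latent variable models

Let $\mathcal L=\prod_{t=1}^T\mathcal L_t$, where each factor satisfies **A2**, and let $\ell_{t,\tau}$ be the smoothed logarithm of $\mathcal L_t$. Then $\bar S^{(1)}_\tau$ and $\bar S^{(2)}_\tau$ are the gradient and Hessian of $\sum_t\ell_{t,\tau}$. By Theorem 2, the average $F=T^{-1}\sum_t\ell_{t,\tau}$ is stable.

Hence (5) holds for $-\bar S^{(2)}_\tau/T$, and Theorem 3 applies to $F$. Neither the radius $1/M_\eta$ nor the convergence rate depends on $T$.

### 4.2 State-space models

Let $\bar{\mathcal L}(\theta_{1:T})$ be the likelihood of a state-space model in which the parameter $\theta_t$ is used at time $t$. Assume that $\bar{\mathcal L}$ satisfies **A2** on $\mathbb R^{dT}$. By Prékopa's theorem, log-concavity holds when the initial, transition and observation densities are jointly log-concave in the states and the parameter.

Let $\bar\ell_\tau$ be the smoothed logarithm of $\bar{\mathcal L}$. The estimators $\bar S^{(1)}_\tau$ and $\bar S^{(2)}_\tau$ are the gradient and Hessian of $\theta\mapsto\bar\ell_\tau(\theta,\dots,\theta)$. The map $z\mapsto(z,\dots,z)/\sqrt T$ is an isometry, so $z\mapsto\bar\ell_\tau(z/\sqrt T,\dots,z/\sqrt T)$ is stable. Hence $-\bar S^{(2)}_\tau/T$ satisfies (5) with $\sqrt T\,M_\eta$ in place of $M_\eta$. No forgetting assumption is needed.

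**Example 3.** The factor $\sqrt T$ cannot be removed in general. Let $X_0=0$ and $X_t=X_{t-1}+\theta$, and suppose that we only observe that $X_T\ge0$. Then $\bar\ell_\tau(\theta,\dots,\theta)=\log\Phi(\sqrt T\,\theta)$, which is Example 1 on the scale $T^{-1/2}$.

## 5 Discussion

The information estimator of [10] was justified by an expansion in small $\tau$ for smooth likelihoods. For log-concave likelihoods it has a further property at every $\tau$, with no smoothness assumption: it is stable in relative terms on the scale of the prior, up to a logarithmic factor that we have identified.

Three questions are left open. We do not know whether $\mathcal G(h)=\Psi(h)$ exactly for all small $h$. Theorem 3 counts iterations, and we have not bounded the Monte Carlo effort needed to achieve (6). Finally, we have not determined when forgetting properties remove the factor $\sqrt T$ in Section 4.2.

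## Appendix A. Proofs of the results on the information estimator

### A.1 Known inequalities and Lemma 1

We use the following results. In (K2) and (K3), $X$ has a density $K\phi_d$ with $K$ log-concave.

- **(K1)** [19] If $\psi(x,s)$ is jointly log-concave, then $\int\psi(x,s)\,dx$ is log-concave in $s$.
- **(K2)** [5] $\mathbb V[a(X)]\le\mathbb E|\nabla a(X)|^2$ for every Lipschitz function $a$ of class $C^1$.
- **(K3)** [11] If $\mathbb EX=0$ and $a$ is convex, then $\mathbb E\,a(X)\le\int a\,\phi_d$.
- **(K4)** [4] A real random variable $U$ with a log-concave density satisfies $\mathbb EU^4\le C(\mathbb EU^2)^2$, with $C$ universal.

*Proof of Lemma 1.* A log-concave function grows at most exponentially. So $\ell_\tau(\theta)+|\theta|^2/2$ is finite everywhere, and it is the logarithm of the Laplace transform of $\mathcal L\phi_d$. Its derivatives are the posterior cumulants, which gives the identities. Concavity follows from (K1). Finally $h_u<1$ because the posterior has a density. ∎

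In the rest of this appendix $\theta$ is fixed, and $\mathbb E$ is the posterior expectation. With $m=\mathbb E\Theta$, the vector $X=\Theta-m$ is centered and has density $K\phi_d$, where
$$K(x)\propto\mathcal L(x+m)\,e^{-(m-\theta)^Tx}$$
is log-concave. Its tails are sub-Gaussian, which justifies the differentiations under the integral sign below. We write $U=u^TX$ and $h=h_u(\theta)=1-\mathbb EU^2$, and we let $N$ denote an independent standard normal variable.

### A.2 Displacements along the direction of interest (Theorem 1 and Corollary 1)

*Proof of Theorem 1.* If $h=0$, then $\theta$ minimizes $h_u$ and the derivative vanishes. So let $h=\Lambda(x)$. By (2) and the symmetry $u\mapsto-u$, it suffices to show that $\mathbb EU^3\le\Psi(h)$. By (K1), $U$ has a density $p$ such that $p/\phi$ is log-concave.

The law of $N$ given $N\ge-x$ has cumulant generating function $s^2/2+\log\Phi(x+s)-\log\Phi(x)$. Its variance is therefore $1-h$, and its third central moment is $\Psi(h)$. Let $q$ be the density of this law after centering, and let $[a,\infty)$ be its support. Then $p-q$ integrates to zero against every polynomial of degree at most two.

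On $(-\infty,a)$ we have $p-q\ge0$. On $[a,\infty)$ the ratio $p/q$ is log-concave, so $\{z\ge a:p(z)>q(z)\}$ is an interval. Call its endpoints $z_1\le z_2$, and take $z_1=z_2=a$ if it is empty.

If $z_2=\infty$, then $(p-q)(z)\,(z-a)(z-z_1)$ is non-negative almost everywhere and has integral zero. Hence $p=q$, and there is nothing to prove. If $z_2<\infty$, then
$$(p-q)(z)\,(z-a)(z-z_1)(z-z_2)\le0\quad\text{almost everywhere.}$$
Integrating gives $\int z^3p\le\int z^3q=\Psi(h)$. ∎

*Proof of Corollary 1.* By Theorem 1 and (1), the function $s\mapsto\Lambda^{-1}(h_u(\theta+su))$ has derivative at most one in absolute value wherever $h_u>0$. It cannot blow up in finite time, so
$$\Lambda(x+s)\le h_u(\theta+su)\le\Lambda(x-s),\qquad s\ge0.$$
Integrating twice gives (i).

In (ii) we have $\Lambda^{-1}(h_u(\theta))\le x$ for every $u$, so the lower bound above still holds. Integrating it once gives
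$$\frac{d}{ds}\,\ell_\tau(\theta+su)\le|S(\theta)|-\lambda(x)+\lambda(x+s).$$
Since $\lambda$ decreases strictly to zero, $s_0$ is well defined, and the right-hand side is negative for $s>s_0$. ∎

### A.3 Arbitrary displacements (Theorem 2)

*Proof of Theorem 2.* Put $Y=v^TX$ and $\beta=u^Tv\in[-1,1]$. By (2), $\partial_vh_u=-\mathbb E[U^2Y]$. Since $u$ and $v$ are arbitrary and $v$ may be replaced by $-v$, inequality (3) follows from
$$-\mathbb E[U^2Y]\le(c+1/c)\,h+5\phi(c).\tag{7}$$

*Step 1: two smoothed ramps.* For $y\in\mathbb R$, define
$$\rho(y)=\int(c-t)_+\,c\,\phi(c(t-y))\,dt,\qquad\chi(y)=\int(t-c)_+\,c\,\phi(c(t-y))\,dt.$$
These are the means of $(c-y-N/c)_+$ and $(y+N/c-c)_+$. Both are smooth and positive, and
$$\rho(y)=c-y+\chi(y),\qquad|\rho'|\le1.\tag{8}$$
The function $\rho$ is log-concave by (K1), and $\chi$ is convex. Moreover $\chi(y)e^{c^2y^2/2}$ is the Laplace transform of a non-negative function, so it is log-convex. Thus
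$$(\log\chi)''\ge-c^2.\tag{9}$$

*Step 2: Prékopa's theorem.* We translate the normal density and the ramp together, keeping $K$ fixed. Define
$$J(s)=\int K(z)\,\rho\big(v^T(z-su)\big)\,\phi_d(z-su)\,dz=\mathbb E\big[\rho(Y-\beta s)\,e^{sU-s^2/2}\big].$$
The integrand is jointly log-concave in $(z,s)$. By (K1),
$$J''(0)\le J'(0)^2/J(0).\tag{10}$$
With $\rho$ and its derivatives evaluated at $Y$,
$$J(0)=\mathbb E\rho,\qquad J'(0)=\mathbb E[U\rho-\beta\rho'],\qquad J''(0)=\mathbb E[(U^2-1)\rho-2\beta U\rho'+\beta^2\rho''].$$

*Step 3: the right-hand side of (10).* By (8) and $\mathbb EY=0$, we have $J(0)\ge c$. By (K2), the bilinear form
$$\mathcal D(a,b)=\mathbb E[\nabla a^T\nabla b]-\operatorname{Cov}(a,b)$$
is positive semidefinite. Regarding $U$ and $\rho(Y)$ as functions of $X$,
$$\mathcal D(U,U)=h,\qquad\mathcal D(U,\rho(Y))=-J'(0),\qquad\mathcal D(\rho(Y),\rho(Y))\le\mathbb E[\rho'^2]\le1.$$
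The Cauchy–Schwarz inequality gives $J'(0)^2\le h$. Therefore
$$J''(0)\le h/c.\tag{11}$$

*Step 4: the left-hand side of (10).* Substitute (8) in $J''(0)$ and use $\mathbb EU=\mathbb EY=0$. This gives
$$J''(0)=-ch-\mathbb E[U^2Y]+\mathbb E\big[(U^2-1)\chi-2\beta U\chi'+\beta^2\chi''\big].$$
Completing the square and using (9),
$$(U^2-1)\chi-2\beta U\chi'+\beta^2\chi''=\chi\,\Big[\Big(U-\beta\frac{\chi'}{\chi}\Big)^2-1+\beta^2(\log\chi)''\Big]\ge-(1+c^2)\chi.$$
Combining this with (11),
$$-\mathbb E[U^2Y]\le(c+1/c)\,h+(1+c^2)\,\mathbb E\chi(Y).\tag{12}$$

*Step 5: the tail term.* Let $\sigma=\sqrt{1+c^{-2}}\le\sqrt2$ and $a=c/\sigma$. By (K3),
$$\mathbb E\chi(Y)\le\mathbb E\chi(N)=\mathbb E(\sigma N-c)_+=\sigma\big[\phi(a)-a(1-\Phi(a))\big]\le\frac{\sigma\,\phi(a)}{1+a^2}.$$
The last step uses the Mills ratio bound $1-\Phi(a)\ge a\phi(a)/(1+a^2)$. Now $a^2=c^4/(1+c^2)\ge c^2-1$, so $\phi(a)\le\sqrt{\mathrm e}\,\phi(c)$ and $1+a^2\ge c^2$. Hence
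$$(1+c^2)\,\mathbb E\chi(Y)\le\sigma^3\sqrt{\mathrm e}\,\phi(c)\le2^{3/2}\sqrt{\mathrm e}\,\phi(c)\le5\phi(c).$$
Together with (12), this proves (7).

*Step 6: comparison with the probit likelihood.* If $h=\Lambda(x)$ with $x\ge1$, then $\phi(x)\le\lambda(x)\le h/x$. Taking $c=x$ in (7) gives the first part of (4). By (1), $\Psi(h)\ge hx-\lambda(x)\ge(x-1/x)h$, which is the second part. ∎

### A.4 Consequences (Corollaries 2 and 3)

*Proof of Corollary 2.* Take $c=\sqrt{2\log(1/\eta)}\ge1$. Then $5\phi(c)\le2\eta\le(c+1/c)\eta$. By (3),
$$|\partial_v\log(h_u+\eta)|\le c+1/c\le M_\eta$$
for all $u$ and $v$. Integrate along the segment from $\theta$ to $\theta'$. ∎

*Proof of Corollary 3.* Example 1 gives $\mathcal G\ge\Psi$. For $h=\Lambda(x)$ with $x>1$, (4) gives
$$(x-1/x)\,h\le\Psi(h)\le\mathcal G(h)\le(x+6/x)\,h.$$
Since $x\sim\sqrt{2\log(1/h)}$, this proves the first claim.

For every $h$, we have $\mathbb EY^2\le1$, so (K4) gives $|\mathbb E[U^2Y]|\le(\mathbb EU^4)^{1/2}\le\sqrt C\,(1-h)$. The function $\Psi$ is continuous and positive on $(0,1)$. It therefore remains only to bound $\mathcal G$ from below near $h=1$.

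Take $d=2$, $\theta=0$, $0<a<1$, and
$$\mathcal L(z)=\mathbf 1\{z_1\ge0\}\exp\big(-(a^{-2}-1)z_2^2/2\big),\qquad u=\big(a,\sqrt{1-a^2}\big).$$
Under the posterior the coordinates are independent, with laws half-normal and $\mathcal N(0,a^2)$. Hence $1-h=a^2(1-2/\pi)+a^2(1-a^2)\le2a^2$. For $v=(1,0)$ we get $|\partial_vh_u|=\kappa a^2\ge\kappa(1-h)/2$, where $\kappa=\sqrt{2/\pi}\,(4/\pi-1)$ is the third central moment of the half-normal law. As $a$ varies near zero, $h$ takes every value close enough to one. ∎

## Appendix B. Proofs of the results on Newton's method

### B.1 The smoothed objective (Lemma 2)

*Proof of Lemma 2.* Let $\Theta$ follow the posterior at $\theta_\tau$. Its mean is $\theta_\tau$, because $S(\theta_\tau)=0$. Fix $z$ with $\mathcal L(z)>0$. For $t\in[0,1)$, let $\Theta_t=(1-t)\Theta+tz$, and let $k(t)$ be the Kullback–Leibler divergence of its law from $\mathcal N(\theta_\tau,I)$.

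The Gibbs variational principle gives $\ell_\tau(\theta_\tau)\ge\mathbb E\ell(\Theta_t)-k(t)$, with equality at $t=0$. By concavity of $\ell$, it follows that
$$t\,\big(\ell(z)-\mathbb E\ell(\Theta)\big)\le k(t)-k(0).$$
Writing $H=H(\theta_\tau)$, the scaling of entropy gives
$$k(t)-k(0)=-d\log(1-t)+\tfrac12\big((1-t)^2-1\big)(d-\operatorname{tr}H)+\tfrac12t^2|z-\theta_\tau|^2=t\operatorname{tr}H+O(t^2).$$
Divide by $t$ and let $t\to0$. Jensen's inequality $\mathbb E\ell(\Theta)\le\ell(\theta_\tau)$ completes the proof. ∎

### B.2 Global convergence (Theorem 3)

*Proof of Theorem 3.* Write $r=1/M_\eta\le1/2$, $\delta=\eta/20$ and $B=\widehat H_n+2\eta I$. By (6),
$$H(\theta_n)+\eta I\preceq B\preceq H(\theta_n)+3\eta I.$$
For $|\theta-\theta_n|\le r$, Corollary 2 then gives
$$\mathrm e^{-1}B-2\eta I\preceq H(\theta)\preceq\mathrm e\,B.$$
The lower bound uses $1+2/\mathrm e\le2$. Taylor's formula yields, for $|\Delta|\le r$,
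$$Q_n(\Delta)-\delta r\;\le\;F(\theta_n+\Delta)-F(\theta_n)\;\le\;\mathrm e^2Q_n(\Delta/\mathrm e^2)+\delta r+\eta r^2.\tag{13}$$

Let $\theta^*$ maximize $F$ on $\mathcal C$, and take $\Delta=(r/D)(\theta^*-\theta_n)$. Then $|\Delta|\le r$, and concavity gives $F(\theta_n+\Delta)-F(\theta_n)\ge(r/D)G_n$. The step $\Delta/\mathrm e^2$ is feasible, so the upper bound in (13) implies
$$Q_n(\Delta_n)\ge Q_n(\Delta/\mathrm e^2)\ge\mathrm e^{-2}\big((r/D)G_n-\delta r-\eta r^2\big).$$
The lower bound in (13), applied to $\Delta_n$, now gives
$$G_{n+1}\le(1-\alpha)G_n+\alpha D\big((1+\mathrm e^2)\delta+\eta r\big),\qquad\alpha=\frac{r}{\mathrm e^2D}.$$
Since $(1+\mathrm e^2)/20+1/2<1$, the last term is at most $\alpha D\eta=\alpha\varepsilon$. Iterating gives $G_n\le(1-\alpha)^nG_0+\varepsilon$. ∎
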